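# Min-Cut Replication in Partitioned Hypergraphs in Subcubic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hwang and El Gamal showed that the replication sets minimizing the number of nets entering each component of a $k$-partitioned network can be found with $k$ maximum flows. For a hypergraph with $N$ vertices and nets, this takes $kN^{2+o(1)}$ time in the worst case, even with the fastest flow algorithms. This paper shows that the $k$ flows can be computed together for polynomially less. An always-correct randomized algorithm finds the smallest optimal replication sets in expected time $k^{\omega/3}N^{2+o(1)}$, where $\omega$ is the exponent of matrix multiplication, and in $\sqrt{k}\,N^{2+o(1)}$ when $k\le N^{1/5}$. The worst case over all $k$ falls from cubic to $O(N^{2.792})$. Cycles and polynomially bounded integer weights are allowed, and component sizes are unconstrained. The gain is for hypergraphs with large nets; there is none for ordinary graphs. The problem is also shown to be at least as hard as triangle detection.**

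## I. Introduction

A logic network that is divided among several chips uses an input pin for every net that enters a chip. Copying the driver of such a net into the chip frees the pin, although the copy may need inputs of its own. The *min-cut replication problem* is to choose the copies so that as few nets as possible enter the components of a given partition.

Hwang and El Gamal [10] proved that the $k$ components can be treated independently, each by one maximum flow. They obtained an $O(knm\log(n^2/m))$ time algorithm for graphs with $n$ vertices and $m$ edges, and extended it to hypergraphs, which model multi-terminal nets. Yang and Wong [22] found optimal replication sets of minimum area and treated the hypergraph cut size exactly. Liu *et al.* [15] optimized a bipartition together with its replication.

A maximum flow can now be found in almost-linear time [5], [4], and a recent preprint gives near-linear time [23]. For a hypergraph with $p$ pins, the method of [10] therefore takes $kp^{1+o(1)}$ time. With $N$ vertices and nets, $p$ can be of order $N^2$ and $k$ of order $N$, so the bound is cubic. Faster algorithms for a single flow cannot change this, since each reads the whole network.

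Sharing work among directed flows has been difficult. Krauthgamer and Trabelsi [12] noted that nothing faster than separate computations was known even for one source and all sinks, and they proved conditional lower bounds for sparse capacitated graphs. Algebraic methods [6], [1] help for unit capacities when the cuts are small. Trabelsi [20] used matrix products to verify many flows at once, which gives nondeterministic algorithms.

We solve the hypergraph problem in expected time $k^{\omega/3}N^{2+o(1)}$. This is $O(N^{2.792})$ for every $k$, and it is $N^{2.75+o(1)}$ under the recently announced bound $\omega\le 9/4$ [16]. It improves on separate flows when $p$ is polynomially larger than $N^2/k^{1-\omega/3}$.

For each flow problem we arrange the nodes in a line and read only the arcs between nearby nodes. The few long arcs that matter are found on demand, for all $k$ problems at once, by matrix multiplication. Several ingredients come from earlier work.

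- Ordering the nodes by an expander hierarchy is due to Bernstein, Blikstad, Saranurak and Tu [3]. Building the hierarchy bottom-up with auxiliary stars is due to Bernstein *et al.* [2].
- Lemma 5.2 is a version of the cut-matching game [11] that discards nodes as it goes, as in [17], [9].
- Our descent steps use the data structure and dual interior point approach of van den Brand *et al.* [4]. They are confined to boxes, as in [8].
- Lemma 4.1 is a sampling argument in the manner of Clarkson [7], and Lemma 4.2 recovers witnesses as in Seidel [18].

Our contribution is a flow algorithm that needs only a few sparse queries to the unread arcs, and whose work on the other arcs is amortized over all the queries.

Section II gives definitions and the results we rely on. Section III states the main theorems and reduces replication to flows in networks with shared arcs. Section IV computes relaxed cuts, and Section V uses them to order a network. Section VI completes the algorithm, Section VII relates the problem to triangle detection, and Section VIII lists open problems.

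## II. Preliminaries

We write $z^+=\max(z,0)$ and $d(X)=\sum_{v\in X}d(v)$. For networks on $n$ nodes, $\tilde O$ hides factors polylogarithmic in $n$, and $\hat O$ hides factors $n^{o(1)}$. We assume that $n$ is sufficiently large. Running times count arithmetic operations.

### A. Replication

*Definition 2.1:* A **directed hypergraph** has a vertex set $V$ and a set of **nets**. Each net $e$ has one **driver**, a nonempty set of other vertices called its **sinks**, and a positive integer weight $c(e)$. We let $N$ be the number of vertices plus the number of nets.

*Definition 2.2:* A net **enters** $X\subseteq V$ if it has a sink in $X$ and its driver is outside $X$. The total weight of these nets is $\mathrm{in}(X)$.

If $R$ is replicated into a component $V_j$, the nets that the component must import have weight $\mathrm{in}(V_j\cup R)$. We also charge a **price** $w(v)$ for each copy of $v$, which is a nonnegative integer or $\infty$. In [10], nets have weight 1, primary inputs have price 1 or $\infty$, and other vertices have price 0. All weights and finite prices are assumed to be at most $N^{O(1)}$.

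### B. Network Flow

A cut is specified by its sink side, and its capacity is that of the arcs entering this side.

*Definition 2.3:* A **potential** is a real function $y$ on the nodes. For an arc $e=(u,v)$ we put $y_e=y(v)-y(u)$. The **cost** of $y$ is $\mathrm{cost}(y)=\sum_e c_ey_e^+$, summed over the arcs of finite capacity $c_e$.

The next three theorems are known.

*Theorem 2.1* ([4], [5], [19]): In a network with $m\le n^{O(1)}$ arcs and integer capacities at most $n^{O(1)}$, an integral maximum flow can be found in time $\hat O(m)$. In the same time one can list the first arc, last arc and amount of each path in a decomposition of the flow into at most $m$ paths.

*Theorem 2.2* ([4, Sec. 5]; see also [14]): Consider an undirected graph of size $n^{O(1)}$ with edge weights $u_e$ between $n^{-O(1)}$ and $n^{O(1)}$. Let $g$ be a polynomially bounded vector on its nodes with sum zero, and put $\|z\|=\sum_eu_e|z_e|$. For some $\alpha=n^{o(1)}$, $\alpha\ge1$, and any threshold $\delta>0$, a deterministic data structure stores a potential $x$ and supports the following in amortized time $n^{o(1)}$.

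1. An edge can be inserted or deleted, an amount of $g$ can be moved between two nodes, and an entry of $x$ can be read.
2. After each update it reports numbers $\hat g\le0$ and $\hat u$. For some implicit node set $Y$, they satisfy $\hat g=\langle g,1_Y\rangle$, $\hat u\ge\|1_Y\|$, and $\hat g/\hat u\le\alpha^{-1}\min_z\langle g,z\rangle/\|z\|$.
3. A **step** adds a chosen positive multiple of $1_Y$, at most $1/\hat u$, to $x$ (up to a common shift). It returns a set containing every edge for which $u_ex_e$ has changed by at least $\delta$ since the edge was inserted or last returned. In total, $j$ steps return $\hat O(j/\delta)$ edges.

Let $\mathrm{MM}(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix.

*Theorem 2.3* (see [13]): We have $\omega<2.376$ and $\mathrm{MM}(n,n,n^{0.3})=\hat O(n^2)$.

## III. The Min-Cut Replication Problem

We consider the hypergraph problem of [10], with weights and prices.

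*Min-Cut Replication Problem (MCRP):*

Given a directed hypergraph and a partition $\{V_1,\dots,V_k\}$ of its vertices, find sets $R_j\subseteq V-V_j$ that minimize $\sum_j\big(\mathrm{in}(V_j\cup R_j)+w(R_j)\big)$.

*Theorem 3.1:* A solution of the MCRP in which every $R_j$ is as small as possible can be found in expected time $k^{\omega/3}N^{2+o(1)}$. If $k\le N^{1/5}$, expected time $\sqrt k\,N^{2+o(1)}$ suffices. The output is always correct.

The $k$ flow networks behind the MCRP differ in only a few arcs. We isolate this property as a separate problem.

*Shared Flow Problem:*

Let $U$ be a set of $n$ nodes that includes $s$ and $t$. Let $E_\infty$ be an acyclic set of **shared** arcs of infinite capacity on $U-\{s,t\}$. Each of $k\le n$ networks consists of $E_\infty$ and $O(n)$ arcs of its own, with integer capacities at most $n^{O(1)}$. Find a maximum $s$-$t$ flow and a minimum cut in every network.

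Only $E_\infty$ must be acyclic. The networks may have cycles.

*Theorem 3.2:* For every integer $1\le q\le\sqrt n$, the shared flow problem can be solved without error in expected time
$$\hat O\big(kn^2/q+q\cdot\mathrm{MM}(n,n,kq)\big).$$

Sections IV–VI prove Theorem 3.2. We first derive Theorem 3.1 from it.

*Proof:* (of Theorem 3.1) Take a node for every vertex and every net, together with $s$ and $t$. The shared arcs lead from each net to its sinks. Let $c_0$ be the total net weight, and replace infinite prices by $c_0+1$. Network $j$ has the following arcs of its own:

- an arc of capacity $Nc(e)$ from the driver of each net $e$ to $e$;
- an arc $(s,v)$ of capacity $Nw(v)+1$ for each $v\notin V_j$;
- an arc $(v,t)$ of capacity $Nc_0+1$ for each $v\in V_j$.

Among cuts whose sink side meets $V$ in $V_j\cup R$, the least capacity is
$$N\big(\mathrm{in}(V_j\cup R)+w(R)\big)+|R|.$$
For $R=\emptyset$ this is at most $Nc_0$. The sink side of a minimum cut therefore contains $V_j$, and its set $R$ has no vertex of infinite price. Since $|R|<N$, this $R$ is a smallest minimizer of the $j$th term of the objective.

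Splitting into $k\times k$ blocks gives $\mathrm{MM}(n,n,kq)=\hat O(qn^2k^{\omega-2})$. The first bound follows with $q=\lceil k^{1-\omega/3}\rceil$. For the second, take $q=\lceil\sqrt k\rceil$ and apply Theorem 2.3. □

## IV. Relaxed Cuts

A cut of finite capacity is a 0–1 potential with $y_e\le0$ on every shared arc. In this section we allow $y_e\le\tau$ on the shared arcs that have not been read. This small tolerance lets us find all the arcs we need with about $1/\tau$ sparse queries.

### A. Finding Shared Arcs

At the outset, give each shared arc an independent integer **height** $h_e\ge0$ with $\Pr[h_e\ge i]=2^{-i}$. Put $J=\lceil10\log_2n\rceil$.

*Definition 4.1:* A **query** is a set $B\subseteq U$ with integer labels $\beta(v)$ of absolute value at most $n^3$. Its **size** is the number of distinct labels. A shared arc $e=(u,v)$ inside $B$ has **excess** $\beta(v)-\beta(u)+h_e-J$, and is **near** if its excess is at least $-2$. The query is **valid** if no arc has excess 2 or more. Its answer is the list of near arcs.

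*Lemma 4.1:* With high probability, all heights are at most $J$, and every valid query on a set $B$ has $O(|B|\log n)$ near arcs.

*Proof:* The first claim is a union bound. For the second, fix a query and condition on its set of near arcs. Each of them has excess at least 2 with probability at least $1/16$, independently. The probability that the query is valid and has more than $c|B|\log n$ near arcs is thus at most $(15/16)^{c|B|\log n}$. There are $n^{O(i)}$ queries with $|B|=i$, so a large constant $c$ suffices. □

The lemma covers all queries simultaneously, including those that depend on the heights. We assume its conclusion from now on.

*Lemma 4.2:* Suppose each of the $k$ networks submits valid queries of total size $\tilde O(q)$. With high probability, all of them can be answered in time $\tilde O(\mathrm{MM}(n,n,kq))$.

*Proof:* We remove nodes from each query in phases. For each query and label, form the indicator column of the remaining nodes with that label. There are $\tilde O(kq)$ columns. For each height, multiply them by the adjacency matrix of the arcs of that height, and by its transpose. Adding the appropriate entries gives every remaining node its numbers of near in-neighbors and near out-neighbors among the remaining nodes.

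A restriction of a valid query is valid. By Lemma 4.1, at least half of the remaining nodes therefore have at most $\Delta=\Theta(\log n)$ near arcs.

To list their arcs, restrict the columns to a random set of nodes, sampled at rate $1/\Delta$. Compute the products once with entries 1 and once with each node's index as its entry. Whenever a count is 1, the second sum names the neighbor. Each neighbor is isolated with probability $\Omega(1/\Delta)$, so $O(\Delta\log n)$ repetitions find them all. Now remove these nodes. After $O(\log n)$ phases none remain. □

### B. The Descent Method

Let $G'$ be an explicitly given network with $\nu=\tilde O(n)$ nodes and $m$ arcs, at most $O(1)$ of them between any two nodes. Its nodes are a set $B\subseteq U$, some auxiliary nodes, and terminals $s',t'$. Its capacities are infinite or lie between $n^{-O(1)}$ and $n^{O(1)}$. The arcs leaving $s'$ have finite total capacity $D>0$.

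*Theorem 4.1:* Let $1/n\le\tau\le1$, and let $0<\epsilon<1$ with $1/\epsilon=\tilde O(1)$. We can find a set $I$ of $\hat O(\nu/\tau)$ shared arcs inside $B$, and a potential $y$ with values in $[0,1]$, $y(s')=0$ and $y(t')=1$, such that:

1. $y_e\le\tau$ on every shared arc inside $B$, and $y_e\le n^{-3}$ on every infinite arc of $G'$;
2. $\mathrm{cost}(y)\le\lambda+\epsilon D/8$, where $\lambda$ is the maximum flow value of $G'$ with $I$ added.

This takes time $\hat O(m+\nu/\tau)$ and $\hat O(1/\tau)$ successive valid queries on $B$, each of size $\tilde O(1/\tau)$. No queries are needed if $G'$ already contains all shared arcs inside $B$.

The proof replaces $a^+$ by the smooth convex function
$$\psi(a)=a^+-\ln(1+|a|/2).$$
With $r(a)=2+|a|$, we have
$$\frac1{r(a)}\le\psi'(a)\le1-\frac1{r(a)},\qquad a\psi'(a)\ge a^+-1,\qquad\psi''(a)=\frac1{r(a)^2}.$$
Put $\delta=1/(24\alpha)$. The last identity gives
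$$|\psi'(\xi)-\psi'(\tilde a)|\le3\delta/r(\tilde a)\quad\text{whenever }|\xi-\tilde a|\le2\delta r(\tilde a).\tag{1}$$

*Lemma 4.3:* Suppose $|a-\tilde a|\le\delta r(\tilde a)$, and let $\Psi(z)=\psi'(\tilde a)z+|z|/(4r(\tilde a))$. For every real $a'$,
$$\Psi(a'-a)\le a'^+-a^++2,\tag{2}$$
$$\Psi(a'-a)\le\psi(a')-\psi(a)+\Big|\int_a^{a'}\frac{d\xi}{r(\xi)}\Big|.\tag{3}$$

*Proof:* The function $\Psi$ is subadditive and positively homogeneous. By (1), $\Psi(z)\le\psi'(a)z+|z|/r(a)$. Hence $\Psi(-a)\le2-a^+$. The bounds on $\psi'(\tilde a)$ give $\Psi(a')\le a'^+$, and (2) follows.

Let $\rho=|a'-a|/r(a)$. Since $r(\xi)\le r(a)+|\xi-a|$, integrating $\psi''$ twice gives
$$\psi(a')-\psi(a)-\psi'(a)(a'-a)\ge\rho-\ln(1+\rho).$$
Thus $\Psi(a'-a)\le\psi(a')-\psi(a)+\ln(1+\rho)$. The same bound on $r(\xi)$ shows that $\ln(1+\rho)$ is at most the integral in (3). □

*Proof:* (of Theorem 4.1) Put $\gamma=\tau/(J+1)$, $\eta=\gamma/4$, and $\ell_e=(J-h_e)\gamma\ge0$. Let $M$, chosen below, bound the number of terms in the objective. Put $\mu=\epsilon D/(32M)$, and let $C$ be a sufficiently large power of $n$.

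*The objective.* We maintain a potential $x$ with $x(s')=0$ and $x(t')=1$. Initially $x=1$ on all other nodes. The objective is $\Phi(x)=\sum\psi(a(x))$, summed over the following affine **terms** $a$:

- $c_ex_e/\mu$ for each arc of $G'$, with $c_e=C$ for infinite arcs;
- $C(x_e-\ell_e)/\mu$ for each arc of $I$, which is initially empty;
- $-Cx(v)/\mu$ and $C(x(v)-1)/\mu$ for each nonterminal node $v$;
- two **box terms** $C\big(\pm(x(v)-x^0(v))-\gamma/2\big)/\mu$ for each nonterminal node $v$.

The algorithm works in rounds, and $x^0$ is the potential at the start of the current round.

*A round.* Submit the query with labels $\beta(v)=\lfloor x(v)/\gamma\rfloor$. Add to $I$ the near arcs that are not yet in $G'$ or $I$, and reset $x^0$. Then descend as follows.

Each term has a stored value $\tilde a$ with $|a(x)-\tilde a|\le\delta r(\tilde a)$. We use Theorem 2.2, with the terminals merged into one reference node, and with
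$$g=\sum\psi'(\tilde a)\nabla a,\qquad\|z\|=\sum|\langle\nabla a,z\rangle|/r(\tilde a).$$
The $O(1)$ terms on the same pair of nodes share an edge, and their stored values are refreshed whenever it is returned. One data structure is kept through all rounds.

While $\hat g/\hat u\le-1/(4\alpha)$, take the step $(\delta/\hat u)1_Y$. Its **gain** is $\delta|\hat g|/\hat u\ge6\delta^2$. The step has norm at most $\delta$, so by (1) it lowers $\Phi$ by its gain, up to an error of $3\delta^2$. The decrease is therefore between $1/2$ and $3/2$ times the gain. When no step applies, the round ends, and
$$\sum\Psi(\langle\nabla a,z\rangle)\ge0\quad\text{for all }z\text{ that vanish on the terminals}.\tag{4}$$
We stop after the first round whose total gain $\Pi$ is at most $\delta\eta M$.

*Invariants.* Initially $\Phi\le D/\mu$. Suppose this bound holds, and let $\zeta$ be the largest distance of a value $x(v)$ from $[0,1]$. Then
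$$D\ge\mu\Phi\ge C\zeta-\mu M\ln\big(1+C(\zeta+2)/\mu\big),$$
which forces $\zeta\le1$. All terms are therefore polynomially bounded, and $\mu\sum a^+=O(D\log n)$. By the choice of $C$, each constraint with coefficient $C$ is violated by at most $n^{-3}\le\gamma/2$.

In particular, no node moves by more than $\gamma$ in a round. An arc that is not near starts the round with $x_e<\ell_e-2\gamma$, so it ends with $x_e\le\ell_e$. Every shared arc inside $B$ thus has $x_e\le\ell_e+\gamma/2$. Excess 2 would require $x_e>\ell_e+\gamma$, so the next query is valid.

A newly inserted term has $a\le0$, and hence $\psi(a)\le0$. Resetting $x^0$ replaces the two box terms of a node by two copies of their average, which does not raise $\Phi$, by convexity. So $\Phi$ never increases, and the invariants persist.

*Running time.* We always have $\Phi\ge-O(M\log n)$, so the gains of all rounds sum to $\tilde O(M)$. There are therefore $\hat O(M)$ steps and $\hat O(1/\tau)$ rounds, and the latter bound does not depend on $M$. Each round adds $\tilde O(\nu)$ terms, by Lemma 4.1. We may thus take $M=\hat O(m+\nu/\tau)$, large enough that also $\eta M\ge\nu\log^2n$. The time bound follows from Theorem 2.2.

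*The last round.* Let $x$ be the final potential, and let $\chi$ be the indicator of a minimum cut of $G'$ with $I$ added. Apply (4) with
$$z=(x^0-x)+\eta(\chi-x).$$
Since $|\chi-x|\le2$, every box term is nonpositive at $x+z$. By (2), such a term contributes at most
$$2-a(x)^+\le\psi(a(x^0))-\psi(a(x))+O(\log n).$$

For every other term, use subadditivity. Bound the part belonging to $x^0-x$ by (3), and the part belonging to $\chi-x$ by (2). The round has at most $\Pi/(6\delta^2)$ steps, and each adds at most $2\delta$ to the sum of the integrals in (3). Also, $\Phi(x^0)-\Phi(x)\le3\Pi/2$. At $\chi$, the positive parts of the non-box terms sum to $\lambda/\mu$. Altogether,
$$0\le\frac{3\Pi}2+\frac{\Pi}{3\delta}+O(\nu\log n)+\eta\Big(\frac{\lambda-\mathrm{cost}(x)}{\mu}+2M\Big).$$
The first three summands total at most $2\eta M$. Hence $\mathrm{cost}(x)\le\lambda+4\mu M=\lambda+\epsilon D/8$.

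Let $y$ be $x$ clipped to $[0,1]$. Then $y_e\le x_e^+$ for every arc, and both claims follow. □

## V. Ordering a Network

Fix the residual network of an integral flow in one of the $k$ problems. It consists of $E_\infty$ and an explicit list of finite arcs with polynomially bounded integer capacities. To turn relaxed cuts into true cuts, we will tilt the potential along an order of the nodes. This repairs the long forward arcs but adds cost on the backward arcs. The structure defined next pays for that cost.

Let $L=O(\log n)$ be a positive integer such that $2^L$ exceeds the total finite capacity. Let $T=\lceil c\log^2n\rceil$ for a large constant $c$, and put
$$\epsilon=\frac1{20000\,T^2},\quad\Lambda=\Big\lceil\frac{5\ln(3n)}\epsilon\Big\rceil,\quad\kappa=6\Lambda,\quad R=24T\kappa L,\quad\sigma=\frac{\epsilon}{100RL}.$$
These numbers and their reciprocals are all $\tilde O(1)$.

We keep a growing set $K\subseteq E_\infty$ of **known** arcs, initially empty. A potential is **feasible** if $y_e\le0$ for all $e\in K$.

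*Definition 5.1:* A **layout** consists of a linear order of $U$ and at most $L$ levels. Level $j$ has weights $d_j(v)\ge0$ and a partition of the order into intervals, called **classes**. Its **dispersion** is
$$\mathrm{disp}_j(y)=\sum_{\text{classes }Q}\ \min_{z\in\mathbb R}\sum_{v\in Q}d_j(v)|y(v)-z|.$$
Each backward arc is either **unsettled** or **settled** at one level. We require the following.

1. Every shared arc points forward.
2. An arc settled at level $j$ lies inside a class of level $j$. The arcs settled at level $j$ that meet $v$ have total capacity at most $d_j(v)$.
3. Every feasible $y$ satisfies $\mathrm{disp}_j(y)\le(R/L)\,\mathrm{cost}(y)$ for all $j$.

A **block** is an interval $B$ that is a union of classes at every level. Let $E_B(y)$ be the part of $\mathrm{cost}(y)+R^{-1}\sum_j\mathrm{disp}_j(y)$ that comes from arcs and classes inside $B$. By property 3, for disjoint blocks and feasible $y$,
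$$\sum_BE_B(y)\le2\,\mathrm{cost}(y).\tag{5}$$
For $X\subseteq B$, let $c_B(X)$ be the capacity of all arcs from $B-X$ to $X$. It is infinite if one of them is shared.

### A. Routing in a Block

*Definition 5.2:* Let $a,b\ge0$ be weights on a block $B$ with $a(B)=b(B)=D>0$. An **$(a,b)$-routing** is a nonnegative matrix $F$ on $B\times B$ with row sums at most $a$, column sums at most $b$, and total at least $(1-\epsilon)D$, such that every feasible $y$ satisfies
$$\mathrm{rise}_F(y):=\sum_{v,w}F(v,w)\big(y(w)-y(v)\big)^+\le E_B(y).$$

All weights and capacities used below are polynomially bounded multiples of $1/(2n\kappa R)$, so Theorem 2.1 applies after scaling.

*Lemma 5.1:* Suppose the unsettled arcs inside $B$ have capacity at most $2\kappa D$. With one application of Theorem 4.1 and one maximum flow, we can enlarge $K$ and find either an $(a,b)$-routing or a set $X\subseteq B$ with
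$$a(X)+b(B-X)+c_B(X)\le(1-\epsilon/2)D.\tag{6}$$

*Proof:* Put $W=n/q$, and call an arc **short** if its ends are at most $W$ positions apart. Form $G'$ from the following arcs:

- the finite arcs inside $B$;
- the short shared arcs inside $B$, found by inspecting $O(|B|W)$ pairs;
- arcs $(s',v)$ of capacity $a(v)$ and $(v,t')$ of capacity $b(v)$;
- for each class $Q\subseteq B$ of each level $j$, a **star**: a new center joined to every $v\in Q$, in both directions, with capacity $d_j(v)/R$.

Apply Theorem 4.1 with $\tau=\sigma\min(1,W/|B|)$. Add $I$ and the short shared arcs to $K$. Compute a maximum flow in $G'$ with $I$ added, and let $\lambda$ be its value.

Suppose $\lambda\ge(1-\epsilon)D$. Let $F(v,w)$ be the amount on paths that start with $(s',v)$ and end with $(w,t')$. Extend any feasible potential to the centers by the values that attain the dispersions. The rise along a path is at most the sum of the rises along its arcs, and known arcs have no rise. So $F$ is a routing.

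Now suppose $\lambda<(1-\epsilon)D$. The potential $y$ of Theorem 4.1 then has cost at most $(1-7\epsilon/8)D$ in $G'$. Let $\rho(v)$ be the position of $v$ in $B$ divided by $|B|$, and put
$$y'=y-\sigma\rho,\qquad X_\theta=\{v\in B:y'(v)\ge\theta\}\quad(0<\theta<1).$$
A short shared arc has $y'_e\le n^{-3}-\sigma/|B|\le0$. Any other shared arc inside $B$ has $y'_e\le\tau-\sigma W/|B|\le0$. Thus $c_B(X_\theta)$ is finite.

For a class $Q$, let $z_Q$ be the value of $y$ at its center, let $v_Q$ be its first node, and put $\sigma_Q=\sigma|Q|/|B|$. Call $\theta$ **bad** if it lies within $(R+1)\sigma_Q$ of $z_Q-\sigma\rho(v_Q)$ for some class $Q\subseteq B$, and **good** otherwise. The bad thresholds have measure at most $2(R+1)\sigma L\le\epsilon/4$.

We bound the measure of good thresholds at which each finite arc is counted on the left of (6). For a source arc or a forward arc it is at most $y_e^+$. For a sink arc or an unsettled arc it is at most $y_e^++\sigma$.

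Consider an arc $(u,v)$ settled in the class $Q$. If $y(u)$ and $y(v)$ are both within $R\sigma_Q$ of $z_Q$, then every threshold between $y'(u)$ and $y'(v)$ is bad. Otherwise the measure is at most
$$y_e^++\sigma_Q\le y_e^++\frac{|y(u)-z_Q|+|y(v)-z_Q|}R.$$
Multiply the last fraction by the capacity and sum over the settled arcs. By property 2, the result is at most the cost of $y$ on the stars.

The integral of the left side of (6) over the good thresholds is therefore at most
$$(1-7\epsilon/8)D+\sigma(1+2\kappa)D\le(1-3\epsilon/4)D.$$
These thresholds have measure at least $1-\epsilon/4$, so one of them satisfies (6). A sweep over the finite arcs finds the best threshold. □

### B. Linking the Nodes of a Block

*Lemma 5.2:* Let $d$ be positive weights on a block $B$ with $d(v)\ge d(B)/(3n)$. Suppose the unsettled arcs inside $B$ have capacity at most $d(B)/2$. With high probability, at most $4T$ applications of Lemma 5.1 yield one of the following:

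1. a set $X\subseteq B$ with $c_B(X)\le d(B)/(2\kappa)$ and $\min(d(X),d(B-X))\ge\epsilon d(B)/5$;
2. a set $\Gamma\subseteq B$ with $d(B-\Gamma)\le d(B)/100$ such that, for every feasible $y$,
$$\min_z\sum_{v\in\Gamma}d(v)|y(v)-z|\le12T\kappa\,E_B(y).$$

*Proof:* We play a game of $T$ rounds. It maintains a set $\Gamma$, initially $B$, and an implicit probability vector $\pi_v$ on $B$ for each $v\in\Gamma$. Initially $\pi_v$ is concentrated on $v$. Let $\bar\pi$ be the $d$-weighted mean of these vectors, and put $\zeta=1/(100T)$.

*A round.* Draw a vector $\xi$ of random signs, and let $x_v=\langle\pi_v-\bar\pi,\xi\rangle$. Take a weighted median $x^*$ of these numbers. Write $d=a+b$ on $\Gamma$, with $a(\Gamma)=b(\Gamma)$, where $a$ is supported on $x_v\le x^*$ and $b$ on $x_v\ge x^*$.

Apply Lemma 5.1 to $(a/\kappa,b/\kappa)$ and to $(b/\kappa,a/\kappa)$. We will always have $d(\Gamma)\ge0.995\,d(B)$, so its hypothesis holds with $D=d(\Gamma)/(2\kappa)$. If either call returns a set $X$, then (6) gives $c_B(X)\le D$ and $d(X),d(B-X)\ge\epsilon d(\Gamma)/4$. This is outcome 1.

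Otherwise let $F$ be $\kappa$ times the sum of the two routings. Its row and column sums are at most $d$, and its total is at least $(1-\epsilon)d(\Gamma)$. Discard the set $Y$ of nodes whose row sum is below $(1-\zeta)d(v)$, and put $\Gamma'=\Gamma-Y$. Then $d(Y)\le\epsilon d(\Gamma)/\zeta=d(\Gamma)/(200T)$, which gives the promised bound on $d(\Gamma)$.

For $v\in\Gamma'$, let $P(v,\cdot)$ be the normalized row of $F$, and set
$$\pi'_v=\tfrac12\pi_v+\tfrac12\sum_wP(v,w)\pi_w.$$
The numbers $x_v$ of later rounds are computed by applying these stored updates to $\xi$. We note that
$$\sum_{v\in\Gamma'}d(v)P(v,w)\le d(w)/(1-\zeta).\tag{7}$$

*The vectors become nearly equal.* Let $Z=\sum_{v\in\Gamma}d(v)\|\pi_v-\bar\pi\|_2^2$. Convexity, the parallelogram identity and (7) show that its next value satisfies
$$Z'\le(1+\zeta)Z-\tfrac12\sum_{v\in Y}d(v)\|\pi_v-\bar\pi\|_2^2-\tfrac14\sum_{v\in\Gamma',\,w}d(v)P(v,w)\|\pi_v-\pi_w\|_2^2.$$
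By Hoeffding's inequality, with high probability each squared norm here is at least $\Omega(1/\log n)$ times the square of the corresponding inner product with $\xi$. Also, $|x_v-x_w|\ge|x_v-x^*|$ whenever $P(v,w)>0$. The subtracted amount is thus at least $\Omega(1/\log n)$ times
$$S=\sum_{v\in Y}d(v)x_v^2+\sum_{v\in\Gamma'}d(v)(x_v-x^*)^2.$$
Since $\sum_\Gamma d(v)x_v=0$, the Cauchy–Schwarz inequality gives
$$\sum_{\Gamma'}d(v)(x_v-x^*)^2\ge\sum_{\Gamma'}d(v)x_v^2-\frac{\big(\sum_Yd(v)x_v\big)^2}{d(\Gamma')}\ge\sum_{\Gamma'}d(v)x_v^2-\frac{d(Y)}{d(\Gamma')}\sum_Yd(v)x_v^2.$$
Hence $S\ge\frac12\sum_\Gamma d(v)x_v^2$. The last sum has mean $Z$ and second moment at most $3Z^2$. By the Paley–Zygmund inequality, it is at least $Z/2$ with probability at least $1/12$.

With high probability, then, a constant fraction of the rounds multiply $Z$ by $1-\Omega(1/\log n)$, and no round multiplies it by more than $1+\zeta$. Initially $Z\le d(B)$, so finally $Z\le d(B)/n^4$. The lower bound on $d(v)$ now gives $\|\pi_v-\bar\pi\|_1\le0.01$ for every $v\in\Gamma$.

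*The inequality.* By (7), at the end $\sum_\Gamma d(v)\pi_v\le(1+\zeta)^Td\le1.02\,d$ in every coordinate. Thus $\bar\pi\le1.03\,d/d(B)$. Let $y$ be feasible, and let $z$ be a $d$-weighted median of $y$ on $B$. Every $\pi_v$ then puts mass at least $0.4$ on $\{w:y(w)\ge z\}$.

Consider the quantity
$$H=\sum_{v\in\Gamma}d(v)\sum_w\pi_v(w)\big(y(w)-y(v)\big)^+.$$
It starts at 0. By the triangle inequality and (7), each round gives $H'\le(1+\zeta)H+\mathrm{rise}_F(y)$, and $\mathrm{rise}_F(y)\le2\kappa E_B(y)$. Therefore
$$\sum_{v\in\Gamma}d(v)\big(z-y(v)\big)^+\le H/0.4\le6T\kappa\,E_B(y).$$

Play a second game that uses the transpose of $F$ in each round. The same argument, applied to $-y$, bounds $\sum d(v)(y(v)-z)^+$ over its surviving set. The intersection of the two surviving sets gives outcome 2. □

### C. Building the Layout

A **wave** is a collection of applications of Lemma 5.1 to disjoint blocks.

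*Theorem 5.1:* With high probability, a layout with no unsettled arcs can be built in $\tilde O(1)$ waves.

*Proof:* Start with a topological order of $E_\infty$, no levels, and all backward arcs unsettled. Suppose the unsettled arcs have total capacity $A>0$. We add a level that reduces this to at most $A/2$. Since capacities are integers, $L$ levels suffice.

Let $d(v)$ be $A/n$ plus the capacity of the unsettled arcs that meet $v$, so $d(U)=3A$. Begin with the single block $U$, and apply Lemma 5.2 to all unfinished blocks in parallel. In outcome 2, the block is finished.

In outcome 1, place $X$ before $B-X$, keeping the order within each. These become two blocks, and each class inside $B$ is split accordingly. Arcs from $X$ to $B-X$ now point forward. Arcs from $B-X$ to $X$ are finite, and we declare them unsettled.

The classes remain intervals, and splitting a class cannot increase dispersion, so we still have a layout. The newly unsettled arcs join different blocks, so the hypothesis of Lemma 5.2 continues to hold.

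Each split reduces the weight of the block containing a node by a factor of at most $1-\epsilon/5$. Every node thus takes part in at most $\Lambda$ splits. The level uses $O(\Lambda T)$ waves, and the newly unsettled arcs have capacity at most $\Lambda\cdot3A/(2\kappa)=A/4$.

The finished blocks are the classes of the new level. Its weights equal $d$ on the sets $\Gamma$ and are zero elsewhere. Settle at this level every unsettled arc that has both ends in one set $\Gamma$. Property 2 follows from the definition of $d$. By Lemma 5.2 and (5), the new dispersion is at most $24T\kappa\,\mathrm{cost}(y)$, which is property 3.

An unsettled arc that remains inside a block meets a node outside $\Gamma$. These arcs have capacity at most $3A/100$. The total unsettled capacity is now at most $A/4+3A/100\le A/2$. □

## VI. The Shared Flow Algorithm

*Proof:* (of Theorem 3.2) For each network we keep an integral flow, initially zero, and a cut of finite capacity, initially with sink side $\{t\}$. Let $D$ be the residual capacity of this cut. When $D=0$, both are optimal.

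While $D>0$, perform the following **stage**. Build a layout of the residual network by Theorem 5.1. Then apply Lemma 5.1 with $B=U$, where $a$ places weight $D$ on $s$ and $b$ places weight $D$ on $t$.

- If a set $X$ is returned, (6) forces $s\notin X$ and $t\in X$. It is a cut of residual capacity at most $(1-\epsilon/2)D$, and we adopt it.
- If a routing is returned, consider the network formed by the finite arcs and $K$. The indicator $y$ of any finite $s$-$t$ cut in it is feasible, so $(1-\epsilon)D\le E_U(y)\le2\,\mathrm{cost}(y)$ by (5). Its maximum flow is therefore at least $D/3$, and we augment by that flow.

Since $D$ is a polynomially bounded integer, there are $\tilde O(1)$ stages, and hence $\tilde O(1)$ waves. In each augmentation we may replace infinite capacities by $D$, so residual capacities stay polynomially bounded.

A wave inspects $O(n^2/q)$ pairs for short arcs. Since $1/\tau=\tilde O(q)$, it finds $\hat O(nq)$ further arcs, and $nq\le n^2/q$. Flow uses only the network's own arcs and arcs that have been found. Every explicit network and every routing therefore has size $\hat O(n^2/q)$, summed over the blocks of a wave. Apart from queries, each of the $k$ networks takes time $\hat O(n^2/q)$.

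Run all networks, and all blocks of a wave, in lockstep. A wave needs $\hat O(q)$ rounds of queries. Only blocks with $|B|>W$ submit queries, and these have size $\tilde O(|B|/W)$. In one round the queries of a network thus have total size $\tilde O(q)$. By Lemma 4.2, all queries are answered in time $\hat O(q\cdot\mathrm{MM}(n,n,kq))$.

Finally, we check that each flow is feasible and has the same value as its cut. One more matrix product checks that no shared arc enters any of the $k$ sink sides. If a check fails or the time bound is exceeded, we restart. A run succeeds with high probability, which proves the theorem. □

The theorem also applies to a standard connectivity problem.

*Corollary 6.1:* In a directed graph with $n$ vertices and polynomially bounded integer vertex capacities, minimum vertex cuts for any $k\le n$ pairs $(u,v)$ with no edge from $u$ to $v$ can be found in expected time $k^{\omega/3}n^{2+o(1)}$. This includes the case of one source and all such sinks.

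*Proof:* Split each vertex into an in-node and an out-node, joined by an arc of its capacity. Each edge becomes a shared arc from an out-node to an in-node. For the pair $(u,v)$, join $s$ to the out-node of $u$, and the in-node of $v$ to $t$, by arcs whose capacity exceeds the total vertex capacity. Choose $q$ as in Theorem 3.1. □

## VII. Replication Is as Hard as Triangle Detection

The following reduction, a simplified form of the clique reduction in [1], explains the use of matrix multiplication.

*Proposition 7.1:* Triangle detection on $n$ vertices reduces in $O(n^2)$ time to the MCRP on an acyclic hypergraph with $N=O(n)$, unit weights, and prices in $\{0,\infty\}$.

*Proof:* We may assume the graph is tripartite, with parts $A$, $B$ and $C$. Each $a\in A$ has price $\infty$ and drives a net whose sinks are its neighbors in $B$ and its *non*-neighbors in $C$. Each $b\in B$ drives a net whose sinks are its neighbors in $C$. Empty nets are omitted, and all other prices are 0. The components are $A\cup B$, which no net enters, and the singletons of $C$.

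Let $m_c$ be the number of non-neighbors of $c\in C$ in $A$. Their nets enter the component of $c$ whatever is replicated. If $abc$ is a triangle, the net of $a$ or of $b$ enters as well. If $c$ lies in no triangle, replicating its neighbors in $B$ leaves exactly $m_c$ entering nets. So the optimum is $\sum_cm_c$ exactly when there is no triangle. □

By [21], a combinatorial algorithm for the MCRP with an exponent below 3 would give one for Boolean matrix multiplication.

## VIII. Conclusion

Min-cut replication in a dense $k$-partitioned hypergraph costs polynomially less than $k$ separate flows whenever $k\ge N^{\Omega(1)}$. The result is asymptotic, and the algorithm has not been implemented. Three problems remain open here.

1. Obtain the bound $k^{\omega/3}n^{2+o(1)}$ for dense graphs on $n$ vertices, where every edge is a separate net.
2. Reduce the worst-case exponent below $2+\omega/3$, or prove a matching conditional lower bound.
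3. Remove the randomization.

## References

[1] A. Abboud, L. Georgiadis, G. F. Italiano, R. Krauthgamer, N. Parotsidis, O. Trabelsi, P. Uznański, and D. Wolleb-Graf, "Faster algorithms for all-pairs bounded min-cuts," in *Proc. ICALP*, 2019.

[2] A. Bernstein, J. Blikstad, J. Li, T. Saranurak, and T.-W. Tu, "Combinatorial maximum flow via weighted push-relabel on shortcut graphs," in *Proc. FOCS*, 2025.

[3] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu, "Maximum flow by augmenting paths in $n^{2+o(1)}$ time," in *Proc. FOCS*, 2024.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva, "Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality," arXiv:2407.10830, 2024.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in *Proc. FOCS*, 2022.

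[6] H. Y. Cheung, L. C. Lau, and K. M. Leung, "Graph connectivities, network coding, and expander graphs," *SIAM J. Comput.*, vol. 42, 2013.

[7] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[8] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *Proc. FOCS*, 2017.

[9] H. Fleischmann, G. Z. Li, and J. Li, "Improved directed expander decompositions," preprint, 2025.

[10] L. J. Hwang and A. El Gamal, "Min-cut replication in partitioned networks," *IEEE Trans. Computer-Aided Design*, vol. 14, 1995.

[11] R. Khandekar, S. Rao, and U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, vol. 56, 2009.

[12] R. Krauthgamer and O. Trabelsi, "Conditional lower bounds for all-pairs max-flow," arXiv:1702.05805, 2017.

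[13] F. Le Gall, "Faster algorithms for rectangular matrix multiplication," in *Proc. FOCS*, 2012.

[14] J. Li, "Balancing weights, directed sparsification, and augmenting paths," arXiv:2604.14633, 2026.

[15] L.-T. Liu, M.-T. Kuo, C.-K. Cheng, and T. C. Hu, "A replication cut for two-way partitioning," *IEEE Trans. Computer-Aided Design*, vol. 14, pp. 623–630, 1995.

[16] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[17] H. Räcke, C. Shah, and H. Täubig, "Computing cut-based hierarchical decompositions in almost linear time," in *Proc. SODA*, 2014.

[18] R. Seidel, "On the all-pairs-shortest-path problem in unweighted undirected graphs," *J. Comput. Syst. Sci.*, vol. 51, 1995.

[19] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[20] O. Trabelsi, "Rounded potentials certify exact maximum flow," arXiv:2611.20475, 2026.

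[21] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, vol. 65, 2018.

[22] H. H. Yang and D. F. Wong, "Optimal min-area min-cut replication in partitioned circuits," *IEEE Trans. Computer-Aided Design*, vol. 17, 1998.

[23] "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496, 2026.
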